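\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\lot}{\Delta(\calE^*)}
\newcommand{\eps}{\varepsilon}
\newcommand{\pgeq}{\succsim}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\ltp}[1]{\mathcal{L}_+^{#1\times #1}}
\newcommand{\xd}{o^\dagger}
\DeclareMathOperator{\lead}{lead}

\title{One Coordinate per Priority Level:\\
A Short Proof of the Sequential Lexicographic\\ Expected Utility Theorem}
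\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shakerinava, Ravanbakhsh, and Oberman characterized memoryless preferences
without continuity by lexicographically ordered reward vectors and triangular
discount matrices. Their proof rests on both the existence and the uniqueness
part of Hausner's theorem. We give a short, self-contained proof that uses
neither. Each priority level supplies one coordinate, and the matrices are
triangular because a strictly increasing map of a finite chain into itself is
the identity. The original statement needs a correction: its axioms allow
infinitely many priority levels, even with a single event, and then no
finite-dimensional utility exists. We prove the original conclusion whenever
the number of levels is finite, which is exactly when it is true. The same
argument characterizes the original axioms with no added hypothesis.
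\end{abstract}

\section{Introduction}\label{sec:intro}

A reward function is a compact description of what an agent prefers, and a
representation theorem tells us which preferences have such a description.
Scalar rewards cannot express a strict priority, such as refusing any extra
risk of an accident for any saving in time. To cover such preferences,
\citet{sro} drop the continuity axiom of expected utility theory and ask that
the past have no bearing on how futures are ranked. Their main result, the
Sequential Lexicographic Expected Utility Theorem (their Theorem~3), describes
these preferences by a lexicographically compared utility in $\R^d$ with
\[
  u(e\cdot\tau)=r(e)+\Gamma(e)u(\tau).
\]
Here $e$ is an event, $\tau$ is the sequence that follows it, and $\Gamma(e)$
is either zero or lower triangular with positive diagonal. This recursion is
the basis of their lexicographic Markov Decision Processes (MDPs).

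Their proof takes $u$ from the theorem of \citet{hausner} and takes $\Gamma(e)$
from its uniqueness clause. Written out in full, that route has four parts:
\begin{enumerate}
\item an embedding of lotteries in an ordered vector space;
\item the structure theorem for such spaces;
\item a reduction to a utility without redundant coordinates;\footnote{This
part is left implicit in \citet{sro}, but uniqueness requires it. If $v$ is a
nonconstant scalar utility, then $(v,0)$ and $(0,v)$ represent the same
preferences, and no lower triangular affine map with positive diagonal relates
them.}
\item the uniqueness theorem for such utilities.
\end{enumerate}
We keep only the first part, which takes a paragraph. A single supremum
replaces the second, and produces all coordinates at once. The last two are
replaced by the remark that \emph{prepending an event keeps the priority levels
in order, so it fixes each of them if there are finitely many}. The proof has
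no induction on dimension and no convex separation, and it does not use the
scalar expected utility theorem. It needs the least upper bound property of
$\R$ and elementary linear algebra.

The proof also shows where finiteness is needed. As printed, the theorem is
false: there are infinitely many sequences of events, and the axioms do not
bound the number of priority levels. We repair it in two ways, once keeping its
conclusion unchanged and once keeping its hypotheses unchanged.

\subsection{Outline and Summary of Results}

After discussing earlier work (Section~\ref{sec:related}) and fixing the
setting (Section~\ref{sec:background}), we state the theorem with the necessary
and sufficient finiteness condition (Section~\ref{sec:main}). We then give the
counterexample to the printed statement, followed by the representation that
holds with no finiteness condition (Section~\ref{sec:infinite}). The
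two-dimensional safety model of \citet{sro} is unaffected by the correction,
and we recover its recursion (Section~\ref{sec:unsafe}).
Sections~\ref{sec:limitations} and~\ref{sec:conclusion} close the paper. The
entire proof of the main theorem is in Appendix~\ref{apx:main}.

\section{Related Works}\label{sec:related}

\paragraph{Lexicographic Expected Utility Theory.}
The passage from lotteries to an ordered vector space is due to
\citet{hausner}. We carry it out with the standard cone of differences, as in
\citet{dmo}. \citet{fishburn71} derives the lexicographic hierarchy from
equivalence classes of preference intervals; see also \citet{fishburn82}. Our
notion of depth follows that idea. \citet{nakamura} gives necessary and
sufficient conditions for a finite-dimensional representation in the more
general quasilinear setting.

\paragraph{Ordered Vector Spaces.}
Our priority levels are the Archimedean classes of \citet{hahn}. \citet{hw} use
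these classes to embed any totally ordered vector space in a space of functions
with well-ordered support, and \citet{pa} give a recent adaptation of their
proof. The supremum that compares two vectors of the same class is a classical
ingredient of this theory. For comparing lotteries, however, it is enough that
each nonzero vector have a first nonzero coordinate, and this weaker demand
lets us choose the coordinates independently. Such families of functionals
appear as \emph{corteges} in \citet{gorokhovik}, the closest precedent we know
for Step~2 of our proof. The link between order automorphisms, Archimedean
classes, and triangular matrices is also classical \citep{conrad}. We claim no
new fact about ordered vector spaces. Our contribution is the short route
through these ideas to the sequential theorem, together with its corrected
statements.

\paragraph{Sequential Decision-Making.}
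Memorylessness is a relative of the stationarity postulate of \citet{koopmans}.
Scalar rewards with transition-dependent discounting were axiomatized by
\citet{pitis}, \citet{sr}, and \citet{bowling}. In \citet{sr}, the multiplier
comes from the uniqueness of scalar utility, and \citet{sro} carry that
argument over to vectors. We know of no other proof of the vector theorem. All
references to \citet{sro} are to the arXiv version of May 2025.

\section{Background}\label{sec:background}

\subsection{Preferences over Sequences of Events}

Let $\calE$ be any set of events, and let $\calE^*$ be the set of finite
sequences of events, including the empty sequence $\eps$. A \emph{lottery} is a
finitely supported probability distribution on $\calE^*$. (Appendix~\ref{apx:support}
shows why this convention is needed.) We write $\lot$ for the set of lotteries
and identify a sequence with the lottery concentrated on it. The lottery
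$e\cdot p$ draws a sequence from $p$ and prepends the event $e$.

For a relation $\pgeq$ on $\lot$, we write $p\succ q$ when $q\pgeq p$ fails,
and $p\approx q$ when both $p\pgeq q$ and $q\pgeq p$ hold. The following are the
axioms of \citet{sro}, with $p,q,s$ ranging over all lotteries.

\begin{axiom}[Completeness]
At least one of $p\pgeq q$ and $q\pgeq p$ holds.
\end{axiom}

\begin{axiom}[Transitivity]
If $p\pgeq q$ and $q\pgeq s$, then $p\pgeq s$.
\end{axiom}

\begin{axiom}[Independence]
Whenever $0<\alpha\le1$,
\[
  p\pgeq q\iff \alpha p+(1-\alpha)s\pgeq\alpha q+(1-\alpha)s.
\]
\end{axiom}

\begin{axiom}[Memorylessness]
Each event $e$ is either \emph{terminal}, meaning that
$e\cdot p\approx e\cdot q$ for all $p,q$, or satisfies
$e\cdot p\pgeq e\cdot q\iff p\pgeq q$ for all $p,q$.
\end{axiom}

\subsection{Lexicographic Utility}

Let $I$ be a totally ordered set. A subspace $U\subseteq\R^I$ is
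\emph{lexicographic} if every nonzero $v\in U$ has a first nonzero entry. We
denote the position of that entry by $\lead(v)$, and call $v$ \emph{positive}
if the entry is positive. Write $v\ge_\lex w$ if $v-w$ is positive or zero.
Sums and positive multiples of positive vectors are positive, so this is a
total order compatible with the vector operations. The main example is
$U=\R^d$, with $I=\{1,\dots,d\}$.

\begin{definition}
A map $u:\lot\to U$ is a \emph{linear lexicographic utility function} if, for
all lotteries $p$ and $q$,
\begin{equation}\label{eq:utility}
  u(p)=\sum_{\tau}p(\tau)u(\tau)
  \qquad\text{and}\qquad
  p\pgeq q\iff u(p)\ge_\lex u(q).
\end{equation}
\end{definition}

Let $\ltp{d}$ denote the lower triangular $d\times d$ matrices whose diagonal
entries are positive. Such a matrix preserves the position and the sign of the
first nonzero entry of a vector.

\section{Sequential Lexicographic Expected Utility}\label{sec:main}

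We first express the number of priority levels in terms of preferences alone.

\begin{definition}\label{def:depth}
An \emph{improvement} is a pair of lotteries $(p,q)$ with $p\succ q$. It
\emph{outranks} an improvement $(p',q')$ if
\begin{equation}\label{eq:outrank}
  \alpha p+(1-\alpha)q'\succ\alpha q+(1-\alpha)p'
  \qquad\text{for all }\alpha\in(0,1).
\end{equation}
The \emph{depth} of $\pgeq$ is the supremum of the lengths of finite lists of
improvements in which each outranks the next.
\end{definition}

Condition~\eqref{eq:outrank} says that any chance of the first improvement is
worth more than near certainty of the second.

\begin{restatable}[name=Sequential Lexicographic Expected Utility Theorem]{theorem}{MainThm}
\label{thm:main}
A relation on $\lot$ satisfies Axioms 1--4 and has finite depth if and only if,
for some $d\in\N$, it has a linear lexicographic utility function
$u:\lot\to\R^d$ with $u(\eps)=\mathbf0$ and there are maps $r:\calE\to\R^d$ and
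$\Gamma:\calE\to\ltp{d}\cup\{\mathbf0\}$ with
\begin{equation}\label{eq:rec}
  u(e\cdot\tau)=r(e)+\Gamma(e)u(\tau)
  \qquad(e\in\calE,\ \tau\in\calE^*).
\end{equation}
Unless all lotteries are indifferent, the least possible $d$ is the depth.
\end{restatable}

Appendix~\ref{apx:main} contains the proof.

Theorem~3 of \citet{sro} is this equivalence without the words ``and has finite
depth.'' Those words lose no case in which the original statement holds, since
its conclusion implies them. In fact, the proof shows that finite depth follows
from the existence of any linear lexicographic utility function in any $\R^d$.
That existence is what the original proof takes from Hausner's theorem in its
first line. It is automatic for a finite set of outcomes, but $\calE^*$ is
infinite as soon as there is an event.

\section{Infinitely Many Priority Levels}\label{sec:infinite}

An infinitely impatient agent shows that finite depth does not follow from the
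axioms.

\begin{example}\label{ex:impatient}
Let $\calE=\{e\}$, and read the sequence $e^n$ as finishing after $n$ steps.
The agent first maximizes the probability of finishing at once, then the
probability of finishing after one step, and so on:
\[
  p\pgeq q\iff
  \big(p(\eps),p(e),p(e^2),\dots\big)\ge_\lex
  \big(q(\eps),q(e),q(e^2),\dots\big).
\]
\end{example}

\begin{proposition}\label{prop:counter}
The relation of Example~\ref{ex:impatient} satisfies Axioms 1--4, but has no
linear lexicographic utility function with values in $\R^d$ for any $d\in\N$.
\end{proposition}

\begin{proof}
Axioms 1--3 hold because $\ge_\lex$ is a total order compatible with the vector
operations. Prepending $e$ puts a zero in front of both lists of probabilities,
which gives Axiom~4. Suppose $u$ were such a utility function. The $d+2$
vectors $u(\eps),u(e),\dots,u(e^{d+1})$ are affinely dependent. Normalizing the
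positive and negative parts of a dependence gives lotteries $p\ne q$ with
$u(p)=u(q)$. But distinct lotteries are never indifferent in this example.
\end{proof}

Allowing $d=\infty$ is not enough to save the statement. Suppose that
\eqref{eq:rec} holds for this example in some lexicographic space. Both
$v=u(\eps)-u(e)$ and $\Gamma(e)v=u(e)-u(e^2)$ are positive. Since $(\eps,e)$
outranks $(e,e^2)$, we have $v>_\lex t\,\Gamma(e)v$ for every $t>0$. Thus
$\Gamma(e)$ moves the leading position of $v$, which a lower triangular matrix
with positive diagonal cannot do. The general statement has to let events move
the levels.

\begin{definition}
A linear map $A:U\to U$ on a lexicographic space $U\subseteq\R^I$ is
\emph{echelon} if there is a strictly increasing $\sigma:I\to I$ such that, for
every positive $v\in U$, the vector $Av$ is positive and
$\lead(Av)=\sigma(\lead(v))$.
\end{definition}

\begin{restatable}[name=Sequential Lexicographic Expected Utility Theorem for Arbitrary Depth]{theorem}{GeneralThm}
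\label{thm:general}
A relation on $\lot$ satisfies Axioms 1--4 if and only if it has a linear
lexicographic utility function $u$, with values in some lexicographic space $U$
and with $u(\eps)=\mathbf0$, such that \eqref{eq:rec} holds for some rewards
$r(e)\in U$ and linear maps $\Gamma(e):U\to U$, each of which is zero or
echelon.
\end{restatable}

Appendix~\ref{apx:general} contains the proof, which is that of
Theorem~\ref{thm:main} without its last step. That step shows that the echelon
maps of $\R^d$ are just the matrices in $\ltp{d}$.

\section{A Single Unsafe Utility}\label{sec:unsafe}

\citet{sro} apply their theorem to a model with one catastrophic outcome
$\xd\in\calE^*$. Call a sequence \emph{unsafe} if it is indifferent to $\xd$,
and \emph{safe} otherwise. A lottery is safe if it is supported on safe
sequences.

\begin{assumption}\label{ass:safe}
For all safe lotteries $p,q,s$:
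(a)~$q\succ\delta\xd+(1-\delta)p$ for every $\delta\in(0,1]$, and
(b)~if $p\pgeq q\pgeq s$, then $q$ is indifferent to a mixture of $p$ and $s$.
In addition, (c)~not all safe sequences are indifferent, and (d)~$\eps$ is
safe.
\end{assumption}

Conditions (a)--(c) are theirs, and (d) is implicit in their normalization of
$u$. The representation in their Theorem~6 now follows with no hypothesis on
depth.

\begin{restatable}{corollary}{SafeCor}\label{cor:safe}
Under Axioms 1--4 and Assumption~\ref{ass:safe}, the depth is $2$. There are
$r:\calE\to\R$, $\gamma:\calE\to(0,\infty)$, and a linear lexicographic utility
function $u:\lot\to\R^2$ with $u(\eps)=\mathbf0$ and
\[
  u(e\cdot\tau)=
  \begin{cases}
    (-1,0) & \text{if $e$ is unsafe},\\
    (0,r(e)) & \text{if $e$ is safe and terminal},\\
    \big(u_1(\tau),\,(1+u_1(\tau))r(e)+\gamma(e)u_2(\tau)\big)
      & \text{otherwise}.
  \end{cases}
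\]
\end{restatable}

Appendix~\ref{apx:safe} contains the proof.

\section{Limitations and Future Work}\label{sec:limitations}

At infinite depth, our coordinates are chosen by extending bases, which uses
the axiom of choice. We do not obtain the well-ordered supports of \citet{hw},
and $\Gamma(e)$ is given as a linear map rather than as an array of
coefficients. We also do not study optimal policies at infinite depth.
Lotteries of infinite support require further axioms. \citet{russell} treats
them in the static setting with a stronger form of independence, and it would
be natural to combine that axiom with memorylessness.

\section{Conclusion}\label{sec:conclusion}

Lexicographic rewards can be read directly from the priority levels of a
preference relation. Each level gives a coordinate, and each non-terminal event
acts on the levels by a strictly increasing map. With finitely many levels that
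map is the identity, and the triangular recursion of \citet{sro} follows. With
infinitely many, no finite-dimensional utility exists, but the recursion
survives in echelon form.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\MainThm*

\begin{proof}
($\Rightarrow$) Finite depth is used only in Step~4.

\medskip\noindent\textbf{1. Order the differences of lotteries.}
Let $D$ be the vector space of finitely supported real functions on $\calE^*$
with sum zero. Splitting into positive and negative parts, we can write each
element as $\lambda(p-q)$ with $\lambda>0$ and lotteries $p,q$. Put
\[
  C=\{\lambda(p-q):\lambda>0,\ p\pgeq q\}.
\]
Completeness gives $C\cup-C=D$. If $p\pgeq q$ and $p'\pgeq q'$, then
Independence (twice) and Transitivity give
$\alpha p+(1-\alpha)p'\pgeq\alpha q+(1-\alpha)q'$. Taking
$\alpha=\lambda/(\lambda+\lambda')$ shows that
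$\lambda(p-q)+\lambda'(p'-q')\in C$, so $C$ is a convex cone. Hence
$V=D/(C\cap-C)$ is a totally ordered vector space, in which the class $[z]$ is
nonnegative exactly when $z\in C$. Moreover,
\begin{equation}\label{eq:order}
  p\pgeq q\iff[p-q]\ge0.
\end{equation}
For the direction from right to left, write $p-q=\lambda(p'-q')$ with
$\lambda>0$ and $p'\pgeq q'$, and let $\alpha=1/(1+\lambda)$. Then
\[
  \alpha p+(1-\alpha)q'=\alpha q+(1-\alpha)p'\pgeq\alpha q+(1-\alpha)q',
\]
and Independence cancels $q'$.

\medskip\noindent\textbf{2. Take one coordinate per level.}
On the positive vectors of $V$, the relation ``$x\le ty$ for some $t>0$'' is
complete and transitive. Call its equivalence classes \emph{levels}, and write
$\ell(x)$ for the level of $x$. The levels form a totally ordered set $I$, in
which we put larger vectors first:
\begin{equation}\label{eq:levels}
  \ell(x)<\ell(y)\iff x>ty\ \text{ for all }t>0.
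\end{equation}
For each $i\in I$, pick $b_i>0$ of level $i$. The set
\[
  N_i=\{y\in V:-\delta b_i<y<\delta b_i\ \text{ for all }\delta>0\}
\]
is a subspace that does not contain $b_i$. So there is a linear functional
$f_i:V\to\R$ that vanishes on $N_i$ and has $f_i(b_i)=1$. Choose any one, and
let $f=(f_i)_{i\in I}$. We claim that
\begin{equation}\label{eq:key}
  \text{for $x>0$, the first nonzero entry of $f(x)$ is in position $\ell(x)$
  and is positive.}
\end{equation}
Let $i=\ell(x)$. For $j<i$, \eqref{eq:levels} gives $x\in N_j$, so $f_j(x)=0$.
Since $x$ lies between two positive multiples of $b_i$, the number
$c=\sup\{t:tb_i\le x\}$ is finite and positive. For every $\delta>0$ we have
$(c-\delta)b_i<x<(c+\delta)b_i$. Thus $x-cb_i\in N_i$ and $f_i(x)=c>0$, as
claimed.

By \eqref{eq:key}, $U=f(V)$ is a lexicographic space and $f:V\to U$ is a linear
order isomorphism. By \eqref{eq:order}, $u(p)=f([p-\eps])$ is therefore a
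linear lexicographic utility function, and $u(\eps)=\mathbf0$.

\medskip\noindent\textbf{3. Prepend an event.}
Prepending $e$ acts linearly on $D$ and, by Memorylessness, preserves
indifference. So it induces a linear map $T_e:V\to V$ with
$T_e[p-q]=[e\cdot p-e\cdot q]$. Set $r(e)=u(e)$ and $\Gamma(e)=fT_ef^{-1}$.
Applying $f$ to the identity
\[
  [e\cdot\tau-\eps]=[e-\eps]+T_e[\tau-\eps]
\]
gives \eqref{eq:rec}. If $e$ is terminal, then $\Gamma(e)=\mathbf0$. Otherwise
Memorylessness says that $x>y\iff T_ex>T_ey$. For positive $x$ and $y$,
\eqref{eq:levels} then gives $\ell(x)<\ell(y)\iff\ell(T_ex)<\ell(T_ey)$. Hence
$\sigma_e(\ell(x))=\ell(T_ex)$ is a well-defined, strictly increasing map
$I\to I$. By \eqref{eq:key}, $\Gamma(e)$ sends each positive vector with
leading position $i$ to a positive vector with leading position $\sigma_e(i)$.

\medskip\noindent\textbf{4. Count the levels.}
By \eqref{eq:order} and \eqref{eq:levels}, $(p,q)$ outranks $(p',q')$ exactly
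when $\ell([p-q])<\ell([p'-q'])$. Every level contains some $[p-q]$, so the
number of levels is the depth $d$. If it is $0$, all lotteries are indifferent,
and zero $u,r,\Gamma$ work in any dimension. Otherwise write
$I=\{1,\dots,d\}$. The vectors $f(b_1),\dots,f(b_d)$ have distinct leading
positions, so $U=\R^d$. For non-terminal $e$, the strictly increasing map
$\sigma_e$ of $\{1,\dots,d\}$ into itself is the identity. The $i$th column of
$\Gamma(e)$ is the image of the $i$th unit vector, so its first nonzero entry
is positive and lies in row $i$. That is, $\Gamma(e)\in\ltp{d}$.

\medskip\noindent($\Leftarrow$)
Axioms 1--3 follow from \eqref{eq:utility}, because $\ge_\lex$ is a total order
compatible with the vector operations. Averaging \eqref{eq:rec} gives
\[
  u(e\cdot p)-u(e\cdot q)=\Gamma(e)\big(u(p)-u(q)\big).
\]
Since $\Gamma(e)$ is zero or preserves lexicographic signs, Axiom~4 follows.

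Finally, suppose that $(p,q)$ outranks $(p',q')$. The positive vectors
$v=u(p)-u(q)$ and $w=u(p')-u(q')$ satisfy $v>_\lex tw$ for all $t>0$, and taking
$t$ large forces $\lead(v)<\lead(w)$. So the depth is at most $d$. Together with
Step~4, this also identifies the least dimension.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{apx:general}

\GeneralThm*

\begin{proof}
($\Rightarrow$) Steps 1--3 above use only Axioms 1--4. They construct $U$, $u$,
$r$, and $\Gamma$, and show that each $\Gamma(e)$ is zero or echelon.

($\Leftarrow$) An echelon map preserves lexicographic signs, so the first
paragraph of the converse above applies unchanged.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:safe}}\label{apx:safe}

\SafeCor*

\begin{proof}
Work in the space $V$ of Step~1. By (c), there are safe lotteries $p\succ q$.
Put $b_1=[\eps-\xd]$ and $b_2=[p-q]>0$. For any safe $s$, (b) shows that
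$[s-q]$, $b_2$, and $0$ are collinear. Using (d), we find that $[\tau-\eps]$ is
a multiple of $b_2$ for safe $\tau$, while it equals $-b_1$ for unsafe $\tau$.
Thus $b_1$ and $b_2$ span $V$. By (a), $[q-\xd]$ exceeds every multiple of
$b_2$. So does $b_1$, which differs from it by such a multiple.

In the basis $b_1,b_2$, the space $V$ is therefore $\R^2$ with the
lexicographic order. The depth is $2$, and the two coordinate functionals can
serve as $f_1,f_2$ in Step~2. The resulting utility has $u(\tau)=(-1,0)$ for
unsafe $\tau$ and $u_1(\tau)=0$ for safe $\tau$. It satisfies
$u(e\cdot\tau)=u(e)+\Gamma(e)u(\tau)$.

The remaining calculation follows \citet{sro}. Let $r(e)=u_2(e)$. For terminal
$e$ we have $u(e\cdot\tau)=u(e)$, which gives the first two cases, and we set
$\gamma(e)=1$. For non-terminal $e$,
\[
  u(e\cdot\xd)=u(e)-\big(\Gamma_{11}(e),\Gamma_{21}(e)\big).
\]
Here $\Gamma_{11}(e)>0$, and the first entry of the utility of any sequence is
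$0$ or $-1$. So $e$ is safe, $e\cdot\xd$ is unsafe, $\Gamma_{11}(e)=1$, and
$\Gamma_{21}(e)=r(e)$. Taking $\gamma(e)=\Gamma_{22}(e)$ gives the third case.
\end{proof}

\section{Lotteries with Infinite Support}\label{apx:support}

If lotteries may have countable support, take $D$ to be the absolutely summable
functions with sum zero. The proofs of Theorems~\ref{thm:main}
and~\ref{thm:general} then apply as written, provided that linearity of $u$
means preservation of finite mixtures and that $\tau$ in \eqref{eq:rec} ranges
over lotteries. Proposition~\ref{prop:counter} also remains valid.

The infinite sum in \eqref{eq:utility}, however, does not follow from the
axioms, even at depth one. Let $\calE=\{e\}$, and let $H$ be the subspace of
those $z\in D$ whose partial sums $\sum_{k\le n}z(e^k)$ form an absolutely
summable sequence. It contains every $e^n-\eps$ and every $e\cdot p-p$. It does
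not contain $p-\eps$ when $p$ has infinite expected length. Choose a nonzero
linear functional $g$ on $D$ that vanishes on $H$, and rank lotteries by
$g(p-\eps)$. Then $e\cdot p\approx p$ for all $p$, Axioms 1--4 hold, and the
depth is one. All sequences are indifferent, but not all lotteries are, so no
utility satisfies \eqref{eq:utility}.

\end{document}
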